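\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=27mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{\bf Markov-Dubins Path via Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
{\noindent\sf Dubins' theorem describes the shortest planar curves of curvature at most $a$ with given endpoints and end tangents. Each consists of at most three pieces, in the pattern arc--segment--arc or arc--arc--arc, where the arcs have radius $1/a$. When there are three arcs, the middle one is longer than a half circle. We give a short, self-contained proof, valid for all unit-speed curves with Lipschitz tangent. We subtract from a curve the three circular arcs that it needs in order to reach its extreme headings, and convert the remainder, by convexity, into straight line segments of the same total length. Two explicit shortcuts then complete the proof. The argument needs no maximum principle, no second variation and no separate treatment of curves with four arcs.}
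\end{abstract}

\begin{verse} {\bf Key words.} {\sf Markov-Dubins path, Bounded curvature, Shortest path, Rearrangement, Convex hull.}
\end{verse}

\begin{verse} {\bf AMS subject classifications.} {\sf Primary 49Q10, 53A04\ \ Secondary 49K15}
\end{verse}

\section{Introduction}

How short can a planar curve be if its endpoints and end tangents are fixed and its curvature may not exceed $a$? The question goes back to Markov~\cite{Markov} and was answered by Dubins~\cite{Dubins} in 1957. Write $C$ for a circular arc of radius $1/a$ and $S$ for a straight line segment. Then every shortest curve has the form $CSC$ or $CCC$, possibly with some pieces missing, and if it has three arcs then the middle one is longer than $\pi/a$.

The theorem has been proved many times since. Reeds and Shepp~\cite{ReeShe} revisited it in their study of a car that can reverse. Johnson~\cite{Johnson}, Sussmann and Tang~\cite{SusTan}, Boissonnat, C\'er\'ezo and Leblond~\cite{BoiCerLeb} and Kaya~\cite{Kaya} approached the problem through the Pontryagin maximum principle. That principle produces the arcs and segments, but it allows arbitrarily many arcs, so more work has to follow. In~\cite{Kaya}, this consists of a phase-plane study of the switching function, a perturbation for the abnormal extremals, and a second-order computation for curves of type $CCCC$.

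Other proofs avoid control theory. Eriksson-Bique, Kirkpatrick and Polishchuk~\cite{EriKirPol} solve a polygonal version of the problem and pass to the limit. They remark, in their Section~5.2, that all proofs then available, theirs included, go through the non-optimality of four arcs. Ayala, Kirszenblat and Rubinstein~\cite{AyaKirRub} cut a curve into short fragments, confine each fragment to a region, and compare it there with a $CSC$ curve. They then eliminate the unwanted concatenations, using a second variation for $CCCC$. Moser~\cite{Moser} deduces the classification from his theory of $\infty$-elasticas and one of Dubins' lemmas.

In the present paper, we prove the theorem, as stated in \cite[Theorem~1]{Kaya}, by working with the whole curve at once. The heading of a curve has to travel from its initial value to one extreme, then to the other extreme, and then to its final value. Doing so at the largest allowed rate takes three circular arcs, which we call the {\em skeleton}. By convexity, the rest of the curve can be traded for straight line segments inserted into the skeleton, with no change in the length or the boundary data (Lemma~\ref{rearrangement}). This one step does the work of both the maximum principle and the analysis of $CCCC$. It leaves only concatenations that contain a segment (Lemma~\ref{straight}) and the skeleton itself (Lemma~\ref{middle}).

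Several ingredients have precedents. Saldanha and Z\"uhlke~\cite{SalZuh} use the range of the heading, and the insertion (``grafting'') of segments, to study the topology of spaces of curves. Along the way they recover Dubins' result for curves whose heading varies by less than $\pi$. Paths made of three arcs and inserted segments, as well as convexity arguments, occur in work on direction-dependent costs~\cite{ChaBraRubTho,DolMag}. Replacing a curve by an equally good one that is visibly not optimal is also a known device; see~\cite{PatPyaFed} and \cite[Lemma~20]{KayNoaSch}. The statements of Lemmas~\ref{straight} and~\ref{middle} are familiar steps, as in \cite[Corollary~3.5 and Proposition~3.6]{AyaKirRub}, and our shortcut for Lemma~\ref{straight} is a smooth counterpart of the polygonal one in \cite[Lemma~2.8]{EriKirPol}. Our contribution is Lemma~\ref{rearrangement} and the resulting reduction, which we have not seen elsewhere. No result of the works cited is used in the proofs.

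Section~2 sets up the problem and two operations on paths. Section~3 contains the three lemmas and the theorem. Section~4 closes with a short discussion.

\section{Markov-Dubins Problem}

Identify $\R^2$ with $\C$, and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. Given $a>0$, points $p_0,p_f$ and unit vectors $v_0,v_f$, we look for $t_f\ge0$ and a $C^1$ curve $z:[0,t_f]\to\C$ that solve
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min &\ t_f \\[1mm]
\mbox{s.t.} &\ z(0) = p_0\,,\ \ z(t_f) = p_f\,,\ \ \dot{z}(0) = v_0\,,\ \ \dot{z}(t_f) = v_f\,,\\[1mm]
 &\ |\dot{z}(t)| = 1\,,\ \ |\ddot{z}(t)|\le a\,,\ \mbox{ for a.e. } t\in[0,t_f]\,.
\end{array}\right.
\]
The minimum may be taken over piecewise-$C^2$ curves, or over all curves with $\dot z$ Lipschitz. We treat both versions. After a dilation of the plane, we may and do assume that $a=1$.

A {\em path} is a $C^1$ curve $z:[0,t_f]\to\C$ with
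\[
\dot z = e^{i\theta}\,,\qquad \theta:[0,t_f]\to\R\ \mbox{ Lipschitz}\,,\qquad |\dot\theta|\le1\ \mbox{ a.e.}
\]
Every feasible curve is a path, the {\em heading} $\theta$ being a continuous argument of $\dot z$. The {\em boundary data} of a path are its endpoints and end tangents, and its {\em displacement} is $z(t_f)-z(0)=\int_0^{t_f}e^{i\theta}\,dt$. We call a path {\em optimal} if no piecewise-$C^2$ path with the same boundary data is shorter. A solution of either version of Problem~(P) is optimal. So is any path that has the same length and boundary data as an optimal path.

A {\em concatenation} is a path made of finitely many pieces on each of which $\dot\theta$ is identically $1$ (a left-turn arc, $L$), $-1$ (a right-turn arc, $R$) or $0$ (a segment, $S$). The letter $C$ stands for $L$ or $R$. Pieces are always maximal and of positive length, so consecutive arcs turn in opposite directions, and two segments are never consecutive. Consecutive pieces meet at a {\em junction}. The {\em type} of a concatenation is the word that lists its pieces.

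We use two operations. In both, the later part of the path is translated so that the result is connected.
\begin{itemize}
\item {\em Insertion.} At any time $t$, insert a segment of length $d$ and direction $\dot z(t)$. This adds $d$ to the length and $d\,\dot z(t)$ to the displacement.
\item {\em Deletion.} If $s<t$ and $\dot z(s)=\dot z(t)$, remove the part between $s$ and $t$. This subtracts $t-s$ from the length and $z(t)-z(s)$ from the displacement.
\end{itemize}
Each gives a path with the same initial point and end tangents, and takes concatenations to concatenations. Note that a short part centred at a junction of two arcs can always be deleted, because $\theta$ is locally even about such a junction. The same is true of a short part centred at the midpoint of a segment.

\section{Markov-Dubins Curves}

\subsection{Rearrangement of a path}

The first lemma applies to all paths, optimal or not.

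\begin{lemma}[Rearrangement] \label{rearrangement}
For every path $z$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $z$ is a concatenation of at most three arcs.
\item[(b)] $z$ is a concatenation that contains a segment.
\item[(c)] Some concatenation with the same length and boundary data as $z$ contains two segments with different directions.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ attain its minimum $m$ at $t_1$ and its maximum $M$ at $t_2$. Reflection in the real axis replaces $\theta$ by $-\theta$, so we may assume that $t_1\le t_2$. The {\em skeleton} of $z$ is the path that starts at $z(0)$ and whose heading moves at unit rate from $\theta(0)$ down to $m$, then up to $M$, then down to $\theta(t_f)$. It consists of at most three arcs and has the same end tangents as $z$.

Put $\sigma:=1$ on $[t_1,t_2]$ and $\sigma:=-1$ elsewhere, and define
\[
r := 1-\sigma\dot\theta\ \ge 0\,,\qquad
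\ell := \int_0^{t_f} r\,dt\,,\qquad
w := \int_0^{t_f} r\,e^{i\theta}\,dt\,.
\]
For continuous $f:\R\to\C$, the fundamental theorem of calculus on $[0,t_1]$, $[t_1,t_2]$ and $[t_2,t_f]$ gives
\[
\int_0^{t_f} f(\theta)\,\sigma\dot\theta\,dt
= \int_m^{\theta(0)} f(\varphi)\,d\varphi + \int_m^M f(\varphi)\,d\varphi + \int_{\theta(t_f)}^M f(\varphi)\,d\varphi\,.
\]
The right-hand side is the length of the skeleton when $f=1$, and its displacement when $f(\varphi)=e^{i\varphi}$. Since $\sigma\dot\theta+r=1$, it follows that
\begin{equation} \label{split}
\begin{aligned}
\mbox{length of } z &= \mbox{length of the skeleton} + \ell\,,\\
\mbox{displacement of } z &= \mbox{displacement of the skeleton} + w\,.
\end{aligned}
\end{equation}

If $\ell=0$, then $\dot\theta=\sigma$ a.e., and (a) holds. Let $\ell>0$. Then $w/\ell$ is a weighted mean of points of the compact set $A:=\{e^{i\varphi}: m\le\varphi\le M\}$, so it lies in the convex hull of $A$. That is,
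\[
w = \ell_1u_1+\dots+\ell_nu_n\,,\qquad \ell=\ell_1+\dots+\ell_n\,,
\]
with distinct $u_j\in A$ and $\ell_j>0$. Every element of $A$ is a unit tangent of the skeleton. We can therefore insert into the skeleton, for each $j$, a segment of length $\ell_j$ and direction $u_j$. By~\eqref{split}, the resulting concatenation has the same length and boundary data as $z$. If $n\ge2$, this gives~(c).

If $n=1$, then
\[
\int_0^{t_f} r\,\bigl(1-\langle \dot z,u_1\rangle\bigr)\,dt = \ell-\langle w,u_1\rangle = 0\,.
\]
Hence $r=0$, that is, $\dot\theta=\sigma$, a.e.\ outside $Z:=\{t:\dot z(t)=u_1\}$. The set $Z$ is a finite union of level sets of $\theta$, so $\dot\theta=0$ a.e.\ on $Z$. Thus $\theta$ is monotone on each of $[0,t_1]$, $[t_1,t_2]$ and $[t_2,t_f]$. It follows that $Z$ is a finite union of intervals and points, and so $z$ is a concatenation. Finally, $Z$ has positive measure because $\int_Z r\,dt=\ell>0$. Therefore $z$ contains a segment, and (b) holds.
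\end{proof}

\subsection{Optimal concatenations with a segment}

A segment can be bent slightly without violating the curvature bound. This lets it make up for a small deletion elsewhere in the path.

\begin{lemma}[Paths with a Segment] \label{straight}
An optimal concatenation that contains a segment is of type $CSC$, $CS$, $SC$ or $S$.
\end{lemma}

\begin{proof}
Fix a segment $\Sigma$ of the path, with length $d$ and direction $u$. We claim that the tangent at every junction is $u$.

Suppose that some junction has tangent $v\ne u$. If it joins two arcs, let $\tau$ be the time of the junction. Otherwise, let $\tau$ be the time of the midpoint of the segment adjacent to it. In both cases $\dot z(\tau)=v$. So, for small $\eps>0$, the interval $[\tau-\eps,\tau+\eps]$ is disjoint from the time interval of $\Sigma$, and the corresponding part of the path can be deleted. The deletion reduces the length by $2\eps$ and the displacement by
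\[
h := z(\tau+\eps)-z(\tau-\eps) = 2\eps v+O(\eps^2)\,.
\]
To restore the displacement, write $\Sigma$ as $s\mapsto p+su$, $0\le s\le d$, replace it by
\[
\gamma(s) := p+su+\chi(s)\,h\,,\qquad \chi(s):=\tfrac12\bigl(1-\cos(\pi s/d)\bigr)\,,
\]
and translate the later part of the path by $h$. We have $\gamma'(0)=\gamma'(d)=u$, and, uniformly in $s$,
\[
|\gamma'| = 1+\chi'\,\langle u,h\rangle+O(\eps^2)\,,\qquad |\gamma''|=O(\eps)\,.
\]
Thus $\gamma$ has curvature $O(\eps)$ and length $d+\langle u,h\rangle+O(\eps^2)$. For small $\eps$, parameterizing by arc length, we obtain a piecewise-$C^2$ path with the original boundary data. The total change in length is
\[
-2\eps\,\bigl(1-\langle u,v\rangle\bigr)+O(\eps^2) < 0\,.
\]
This contradicts optimality and proves the claim.

An arc between two junctions would now have equal tangents at its ends. It would be a whole number of full circles, and deleting it would shorten the path without changing the boundary data. So an arc can only be the first or the last piece. As two segments are never consecutive, the lemma follows.
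\end{proof}

\subsection{Optimal concatenations of three arcs}

\begin{lemma}[Middle Arc] \label{middle}
The middle arc of an optimal path of type $CCC$ is longer than $\pi$.
\end{lemma}

\begin{proof}
Let the middle arc have length $2\beta$, and suppose that $\beta\le\pi/2$. After a reflection and a rotation, the path is of type $RLR$ and its heading runs from $-\beta$ to $\beta$ along the middle arc. Take $\eps>0$ smaller than $\beta$ and than the lengths of the outer arcs. Delete the part of length $2\eps$ centred at each of the two junctions. On these parts the heading traverses each of $[-\beta,-\beta+\eps]$ and $[\beta-\eps,\beta]$ twice. So the length falls by $4\eps$, and the displacement by the real number
\[
h = 2\int_{\beta-\eps}^{\beta}\bigl(e^{-i\varphi}+e^{i\varphi}\bigr)\,d\varphi
= 4\int_{\beta-\eps}^{\beta}\cos\varphi\,d\varphi\ \in\ (0,4\eps)\,.
\]
The midpoint of the middle arc has not been deleted, and the heading there is $0$. Inserting a segment of length $h$ at that point restores the boundary data. The new path is shorter than the original by $4\eps-h>0$, a contradiction.
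\end{proof}

\subsection{Dubins' result}

\begin{theorem}[Markov-Dubins Curves -- Dubins~\cite{Dubins}] \label{Dubins}
Let $z$ solve Problem~{\em (P)}, either among $C^1$ and piecewise-$C^2$ curves or among all $C^1$ curves with Lipschitz derivative. Then $z$ is of type $CSC$ or $CCC$, possibly with some of the pieces absent, where the arcs have radius $1/a$. If $z$ is of type $CCC$ with all three arcs present, then its middle arc is longer than $\pi/a$.
\end{theorem}

\begin{proof}
Scale so that $a=1$, and apply Lemma~\ref{rearrangement} to $z$. The concatenation in case~(c) would be optimal and would contain two segments, which Lemma~\ref{straight} forbids. In case~(b), $z$ is of type $CSC$, $CS$, $SC$ or $S$, again by Lemma~\ref{straight}. In case~(a), $z$ consists of at most three arcs. The last assertion is Lemma~\ref{middle}.
\end{proof}

The proof is now complete; the next two remarks are not part of it.

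\begin{remark}[Four Arcs] \label{four}
For a path of type $CCCC$, the idea of Lemma~\ref{rearrangement} gives an explicit shortcut. Reversing and reflecting the path if necessary, assume that it is of type $LRLR$ and that its third arc is at least as long as its second. Let $\alpha$ be the heading at the first junction. For small $\eps>0$, the part of length $2\eps$ centred at that junction has displacement $4\sin(\eps/2)\,e^{i(\alpha-\eps/2)}$. Delete this part, and insert its chord where the third arc has heading $\alpha-\eps/2$. The boundary data are unchanged, and the length falls by $2\eps-4\sin(\eps/2)>0$. This may be compared with the second-order computations in \cite[Lemma~8]{Kaya} and \cite[Proposition~3.7]{AyaKirRub}.
\end{remark}

\begin{remark}[Existence]
Like \cite[Theorem~1]{Kaya}, Theorem~\ref{Dubins} describes the solutions without asserting that there are any. Existence follows from the usual compactness argument. A feasible path is obtained from the two left-turn circles at the ends, joined by a common outer tangent if they are distinct. Extend the headings of a minimizing sequence of paths by constants to a common interval, and normalize them to have the same initial value. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz function, and the boundary conditions pass to the limit. The limiting path is piecewise-$C^2$ by Theorem~\ref{Dubins}, so it solves both versions of Problem~(P).
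\end{remark}

\section{Conclusion and Further Work}

We have derived Dubins' classification from the decomposition~\eqref{split} and two shortcuts. Apart from calculus for Lipschitz functions of one variable, the only fact taken for granted is that a mean of points of a compact planar set lies in its convex hull. The proof also accounts for the number three in the theorem: the times of the smallest and largest headings divide a path into three parts.

Lemma~\ref{rearrangement} preserves the total turning $\theta(t_f)-\theta(0)$, and so do both shortcuts. The only step that changes it is the deletion of full circles at the end of Lemma~\ref{straight}. The method may therefore also be useful for minimizers with prescribed total turning. It does rely on the heading being a real number and on translations of the plane, and we do not know whether it has a counterpart on curved surfaces or in three dimensions.

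\begin{thebibliography}{99}
\small

\bibitem{AyaKirRub}
J. Ayala, D. Kirszenblat and J. H. Rubinstein,
{\em A geometric approach to shortest bounded curvature paths},
arXiv:1403.4899.

\bibitem{BoiCerLeb}
J.-D. Boissonnat, A. C\'er\'ezo and J. Leblond,
{\em Shortest paths of bounded curvature in the plane},
J. Intell. Robot. Syst., 11 (1994), 5--20.

\bibitem{ChaBraRubTho}
A. J. Chang, M. Brazil, J. H. Rubinstein and D. A. Thomas,
{\em Curvature-constrained directional-cost paths in the plane},
J. Global Optim., 53 (2012), 663--681.

\bibitem{DolMag}
I. S. Dolinskaya and A. Maggiar,
{\em Time-optimal trajectories with bounded curvature in anisotropic media},
Int. J. Robot. Res., 31 (2012), 1761--1793.

\bibitem{Dubins}
L. E. Dubins,
{\em On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents},
Amer. J. Math., 79 (1957), 497--516.

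\bibitem{EriKirPol}
S. Eriksson-Bique, D. Kirkpatrick and V. Polishchuk,
{\em Discrete Dubins paths},
arXiv:1211.2365.

\bibitem{Johnson}
H. H. Johnson,
{\em An application of the maximum principle to the geometry of plane curves},
Proc. Amer. Math. Soc., 44 (1974), 432--435.

\bibitem{Kaya}
C. Y. Kaya,
{\em Markov-Dubins path via optimal control theory},
arXiv:1704.04895.

\bibitem{KayNoaSch}
C. Y. Kaya, L. Noakes and P. Schrader,
{\em Curves of minimax curvature},
arXiv:2404.12574.

\bibitem{Markov}
A. A. Markov,
{\em Some examples of the solution of a special kind of problem on greatest and least quantities} (in Russian),
Soobshch. Kharkovsk. Mat. Obshch., 1 (1889), 250--276.

\bibitem{Moser}
R. Moser,
{\em Structure and classification results for the $\infty$-elastica problem},
arXiv:1908.01569.

\bibitem{PatPyaFed}
V. S. Patsko, S. G. Pyatko and A. A. Fedotov,
{\em Three-dimensional reachability set for a nonlinear control system},
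J. Comput. Syst. Sci. Int., 42 (2003), 320--328.

\bibitem{ReeShe}
J. A. Reeds and L. A. Shepp,
{\em Optimal paths for a car that goes both forwards and backwards},
Pacific J. Math., 145 (1990), 367--393.

\bibitem{SalZuh}
N. C. Saldanha and P. Z\"uhlke,
{\em Components of spaces of curves with constrained curvature on flat surfaces},
arXiv:1312.1675.

\bibitem{SusTan}
H. J. Sussmann and G. Tang,
{\em Shortest paths for the Reeds-Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control},
Rutgers Center for Systems and Control, Technical Report 91-10, 1991.

\end{thebibliography}

\end{document}
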